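\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\hgamma}{\hat\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\mse}{MSE}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sample-Optimal Multicalibration for Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

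\begin{abstract}
A black-box model predicts the random edge weights of an $n$-node graph, and a max-weight matching solver acts on its output. Colini Baldeschi et al.\ showed that multicalibrating the model makes this pipeline $\eps$-competitive with the best rule in a finite class $\cC$, without increasing the mean square error. Their construction uses $\tilde O(n^{3.5}\eps^{-3}\log|\cC|)$ samples. We obtain the same guarantees, with probability $1-\delta$, from $O(n^2\eps^{-2}\log\frac{n|\cC|}{\eps\delta})$ samples. The algorithm runs in polynomial time and returns a deterministic predictor. We also show that $\Omega(n^2\eps^{-2}\log\frac{|\cC|}{\delta})$ samples are necessary, even when the initial model has mean square error $O(\eps^2/n)$. The upper bound follows from a general theorem on multicalibrating vector-valued predictors. For scalar labels, that theorem sharpens the recent $\tilde O(\eps^{-2})$ bound of Noarov and Roth to a single logarithmic factor, and adds the guarantee that the initial model is never made worse.
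\end{abstract}

\section{Introduction}

Optimization routines are often run on inputs that a learned model has supplied. The model is imperfect, so an exact solver applied to its predictions can lose to a heuristic that happens to offset its mistakes. \citet{source} propose to repair the model and keep the solver. Given a predictor $\gamma$ of the edge weights of a graph and a finite class $\cC$ of matching rules, they post-process $\gamma$ into a deterministic predictor $\hgamma$ with three properties:
\begin{itemize}
\item[(i)] $\hgamma$ is \emph{multicalibrated}: it correctly estimates the value of every rule in $\cC$, and the value of the matching that it recommends itself;
\item[(ii)] the max-weight matching for $\hgamma$ is within $\eps$ of the best rule in $\cC$ applied to $\gamma$;
\item[(iii)] the mean square error (MSE) of $\hgamma$ is no larger than that of $\gamma$.
\end{itemize}
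Their boosting algorithm needs $\tilde O(n^5\eps^{-4}\log|\cC|)$ samples, or $\tilde O(n^{3.5}\eps^{-3}\log|\cC|)$ with adaptive data analysis. As they point out, merely selecting the best rule in $\cC$ takes $\tilde O(n^2\eps^{-2}\log|\cC|)$.

Selection gives property (ii) alone. For a small example, take one context and two actions with mean rewards $(0.5,0.6)$, and let $\gamma=(0.6,0.5)$. Having learned that the second action is better, we could hand the solver the vector $(0,1)$. The decision is now correct. However, the new predictor assigns value $1$ to an action worth $0.6$, and its squared distance from the truth has grown from $0.02$ to $0.41$.

The question of this paper is how many extra samples properties (i) and (iii) cost.

\subsection{Our Results}

We show that they cost almost nothing. Theorem~\ref{thm:main} achieves (i)--(iii) in polynomial time with
\[
O\Big(\frac{n^2}{\eps^2}\log\frac{n|\cC|}{\eps\delta}\Big)
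\]
samples, where $\delta$ is the failure probability and only an absolute constant is hidden. We assume nothing about the distribution, the quality of $\gamma$, or the way the solver breaks ties. Theorem~\ref{thm:lower} shows that (ii) alone requires $\Omega(n^2\eps^{-2}\log(|\cC|/\delta))$ samples. The bounds agree up to a constant factor whenever $|\cC|/\delta\ge(n/\eps)^{\Omega(1)}$.

The two theorems also settle the role of the initial error $r=\E\|\gamma(x)-\E[y\mid x]\|_2^2$. For $r$ below a constant multiple of $\eps^2/n$, no samples are needed. For $r$ above a larger constant multiple of $\eps^2/n$, the full lower bound applies.

\paragraph{Techniques.} We sort the context space into cells and run an online learner across them, so that position in the context space plays the role of time. The predictions on each cell are fixed before its feedback is read. This yields a deterministic predictor directly, with no averaging over rounds. A cell consisting of one frequent context is a very long round, and we keep the regret small there by looking ahead with a second sample. Finally, each such \emph{sweep} trades bias against MSE at some scale. We run consecutive scales in opposite directions and splice them together. This gives a path of predictors along which the bias moves in small steps, and the first predictor on the path with small bias also has small MSE.

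\paragraph{Beyond Matching.} The upper bound is a case of Theorem~\ref{thm:general}, which applies to any finite class of weight functions. For choosing the best of $m$ actions, it replaces $\tilde O(\sqrt m\,\eps^{-3}\log|\cC|)$ by $O(\eps^{-2}\log\frac{m|\cC|}{\eps\delta})$. Section~\ref{sec:other} treats this and the other models of \citet{source}.

\subsection{Related Work}

Multicalibration is due to \citet{HKRR}, and its weighted form to \citet{GKSZ}. For a finite class of weights it is a form of outcome indistinguishability \citep{DKRRY}. \citet{GGKR} used consistency with a predictor's own decisions to combine models for linear optimization. Online algorithms for high-dimensional unbiased prediction \citep{NRRX,FP} lead to $\eps^{-2}$ rates by online-to-batch conversion, but the resulting predictors are randomized. The distinction can matter: for calibrated multiaccuracy, deterministic predictors need polynomially more samples \citep{LNR}.

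The closest result is that of \citet{NR}. For scalar labels and a finite class $\cW$ of tests, they learn a deterministic predictor with bias $\eps$ from $\tilde O(\eps^{-2}\log|\cW|)$ samples. We take three devices from them: cells cut out by a lexicographically sorted sample, confidence intervals at repeated contexts, and one random seed per cell. They use these devices to round a randomized predictor. Their statement hides polylogarithmic factors, does not cover vector labels, and makes no comparison with an initial predictor. Theorem~\ref{thm:general} improves on it in these three respects. The trade-off between calibration and excess squared loss has been studied for scalar online prediction by \citet{HTY}.

Several other ingredients are known. The look-ahead is a variant of optimistic exponential weights \citep{RS}. Our inner loop solves an expected variational inequality \citep{EVI}, a primitive that \citet{FP} use for online multicalibration. Running separate learners for benchmark tests and for self-consistency tests follows \citet{OKK}. The larger lower bounds for multicalibration in expected calibration error \citep{CLNR} and for multi-class omniprediction \citep{ROK} concern much richer families of tests, and do not apply here.

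\section{Preliminaries}\label{sec:prelim}

\textbf{Multicalibration.} Pairs $(x,y)\in\X\times[0,1]^d$ are drawn from an unknown distribution $\cD$. Let $P$ be the law of $x$, and let $\mu(x)=\E[y\mid x]$. A predictor is a function $f:\X\to[0,1]^d$. All functions are measurable. We write $\|f-g\|^2=\E\|f(x)-g(x)\|_2^2$ and $\mse(f)=\E\|f(x)-y\|_2^2$. The difference $\mse(f)-\|f-\mu\|^2$ does not depend on $f$.

\begin{definition}[Weights and bias]
A \emph{weight} is a function $w:[0,1]^d\times\X\to\mathbb R^d$. It is \emph{normalized} if $\|w(p,x)\|_1\le1$ everywhere, and \emph{static} if it does not depend on $p$. For a class $\cW$ of weights and a set $A\subseteq\X$, let
\[
B_A(w,f)=\E\big[\one_A(x)\ip{w(f(x),x)}{y-f(x)}\big],\qquad
\beta_A(f)=\max_{w\in\cW}|B_A(w,f)|.
\]
We omit the subscript when $A=\X$.
\end{definition}

In the terminology of \citet{source}, $f$ is $(\cW,\alpha)$-multicalibrated when $\beta(f)\le\alpha\sqrt d$.

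\medskip\noindent\textbf{Probabilistic tools.} We use Chernoff--Hoeffding bounds and the following standard facts.
\begin{itemize}
\item[(F1)] Let $Z$ be a function of $s$ independent variables, each of which can change $Z$ by at most $1$. Then $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2s/8}$ for all real $\lambda$ (McDiarmid). If $Z_1,\dots,Z_d$ are centered variables of this kind, then $(\E\max_a|Z_a|)^2\le\frac s2\log(2d)$.
\item[(F2)] Let $S$ consist of a Poisson$(N)$ number of independent draws from $\cD$. Its restrictions to disjoint sets are independent, and $\E\exp(\sum_{(x,y)\in S}\varphi(x,y))=\exp(N\,\E_\cD[e^\varphi-1])$ for bounded $\varphi$.
\item[(F3)] A nonnegative supermartingale started at $1$ ever exceeds $a$ with probability at most $1/a$ (Ville). A martingale satisfies $\Prob(\max_{t\le T}|Z_t|>a)\le\E Z_T^2/a^2$ (Kolmogorov).
\end{itemize}
Throughout, $H(t)=\log\cosh t$. This function is even and convex, and $0\le H(t)\le t^2/2$. In particular, $H(\eta t)/\eta$ is nondecreasing in $\eta>0$.

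\section{Learning Matchings from Few Samples}

Consider the complete graph on $n\ge2$ nodes. It has $m=\binom n2$ edges, and its matchings have at most $k=\lfloor n/2\rfloor$ edges. The label $y\in[0,1]^m$ lists the edge weights.

\subsection{Optimization Guarantees}

Let $M_c(p)$ be the matching that rule $c$ returns on input $p$, and let $c^\star$ be any fixed max-weight matching algorithm. The weight class of \citet{source} consists of
\[
w_c(p,x)=\one_{M_c(\gamma(x))}\quad(c\in\cC),\qquad w^\star(p,x)=\one_{M_{c^\star}(p)}.
\]

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,1)$, let $\cC$ be finite, and let $\gamma$ be any predictor on any context space. There is an algorithm that uses $O\big(\frac{n^2}{\eps^2}\log\frac{n|\cC|}{\eps\delta}\big)$ samples and returns a predictor $\hgamma$, with $\hgamma(x)$ a deterministic function of $\gamma(x)$, such that with probability at least $1-\delta$:
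\begin{itemize}
\item[(i)] $|B(w,\hgamma)|\le\eps/2$ for every $w\in\{w_c\}_{c\in\cC}\cup\{w^\star\}$;
\item[(ii)] $\displaystyle\max_{c\in\cC}\E\Big[\sum_{e\in M_c(\gamma(x))}y_e\Big]\le\eps+\E\Big[\sum_{e\in M_{c^\star}(\hgamma(x))}y_e\Big]$;
\item[(iii)] $\mse(\hgamma)\le\mse(\gamma)-\frac13\|\hgamma-\gamma\|^2$.
\end{itemize}
Training and evaluating $\hgamma$ take $\mathrm{poly}(n,|\cC|,1/\eps,\log(1/\delta))$ real operations and calls to $\gamma$, $c^\star$ and the rules in $\cC$.
\end{theorem}

We derive this from a statement about arbitrary weights, which need not be continuous.

\begin{theorem}\label{thm:general}
Let $\X$ be a Borel subset of a Euclidean space, let $\gamma$ be a predictor, and let $\theta,\delta\in(0,1)$. Let $\cW=\cW_1\cup\cW_2$, where $\cW_1$ and $\cW_2$ are nonempty finite classes of normalized weights and those in $\cW_1$ are static. Algorithm~\ref{alg:main} uses
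\[
O\left(\frac1{\theta^2}\Big(\log\frac{2d|\cW|}{\theta\delta}+\log(2d)\log(2|\cW_2|)\Big)\right)
\]
samples and returns a deterministic predictor $\hgamma$ such that, with probability at least $1-\delta$,
\[
\beta(\hgamma)\le\theta\qquad\text{and}\qquad\mse(\hgamma)\le\mse(\gamma)-\tfrac13\|\hgamma-\gamma\|^2.
\]
Training and evaluation take $\mathrm{poly}(d,|\cW|,1/\theta,\log(1/\delta))$ real operations, comparisons of contexts, and calls to $\gamma$ and the weights.
\end{theorem}

The product of logarithms is absorbed by the first term when $|\cW_2|=1$, as for matchings. It is also absorbed when $d=1$, which is the setting of \citet{NR} if we take $\cW_1=\{0\}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The weights depend on $x$ only through $\gamma(x)$, so we may use $\gamma(x)\in[0,1]^m$ as the context. Apply Theorem~\ref{thm:general} with $d=m$, $\cW_1=\{w_c/k\}_{c\in\cC}$, $\cW_2=\{w^\star/k\}$ and $\theta=\eps/(2k)$. This gives the resource bounds, (i) and (iii). Property (ii) follows from (i) as in Theorem~3.1 of \citet{source}. Indeed, evaluating the weights at $(\hgamma(x),x)$ and using the optimality of $c^\star$,
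\begin{equation}\label{eq:chain}
\E\ip{w_c}{y}\le\E\ip{w_c}{\hgamma}+\frac\eps2\le\E\ip{w^\star}{\hgamma}+\frac\eps2\le\E\ip{w^\star}{y}+\eps
\end{equation}
for every $c\in\cC$.
\end{proof}

\subsection{Sweep-and-Splice Algorithm}

For a sufficiently large absolute constant $C_0$, set
\[
L=C_0\log\frac{2d|\cW|}{\theta\delta}+\log(3d)\log(2|\cW_2|),\qquad
N=\big\lceil(2000/\theta)^2L\big\rceil,\qquad\kappa=\sqrt{L/N}.
\]
Thus $\kappa\le\theta/2000$, $\kappa=\Theta(\theta)$, and $L/\kappa=\kappa N$. We also set
\[
\eta_1=\kappa,\qquad\eta_2=\frac\kappa{\log(3d)},\qquad R=\lceil d/\kappa^2\rceil,\qquad J=\lceil\log_2R\rceil,\qquad\Lambda_\ell=2^\ell\kappa\quad(0\le\ell\le J).
\]
Let $\cV_j=\cW_j\cup(-\cW_j)$ for $j=1,2$.

\paragraph{Cells.} Order $\X$ lexicographically and draw $N$ contexts. Each distinct value drawn forms a \emph{point cell}. The open intervals between consecutive values, and the two at the ends, are the \emph{gap cells}. This partitions $\X$ into cells $Q_1,\dots,Q_T$, listed in order, with $T\le2N+1$. Let $P_i=P(Q_i)$.

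\paragraph{Hints and boxes.} Draw a \emph{hint sample} $S$ and a \emph{feedback sample} $S'$, independently and each of size Poisson$(N)$. If either size exceeds $2N$, the algorithm stops and returns $\gamma$. In the analysis we let it continue and count this event as a failure. Let $S_i,S_i'$ be the parts of the two samples with context in $Q_i$, and let $N_i,N_i'$ be their sizes.

If $Q_i$ is a point cell and $N_i\ge1$, let $\bar y_i$ be the average label in $S_i$, and define
\[
K_i=\Big\{p\in[0,1]^d:\|p-\bar y_i\|_\infty\le\sqrt{L/N_i}\Big\},\qquad
h_{i,w}(p)=\sum_{(x,y)\in S_i}\ip{w(p,x)}{y-p}.
\]
For all other cells, $K_i=[0,1]^d$ and $h_{i,w}=0$. Let $\omega_i$ be the $\ell_\infty$-diameter of the box $K_i$. The Euclidean projection $\proj_{K_i}$ clips each coordinate separately.

\paragraph{Sweeps and splices.} Algorithm~\ref{alg:main} first takes one ordinary boosting step, which creates some slack in the MSE. It then projects onto the boxes to obtain a predictor $\gamma_2$. We measure progress from $\gamma_2$ by
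\[
G_A(f)=\E\big[\one_A(x)\ip{f(x)-\gamma_2(x)}{y-f(x)}\big],\qquad G=G_\X.
\]
Expanding the square gives
\begin{equation}\label{eq:mse}
\mse(f)=\mse(\gamma_2)-\|f-\gamma_2\|^2-2G(f).
\end{equation}

Algorithm~\ref{alg:sweep} describes a \emph{forward} sweep at scale $\Lambda\ge\kappa$. A \emph{backward} sweep is the same procedure with the cells numbered in reverse. For $0\le t\le T$, the $t$-th \emph{splice} of a forward and a backward sweep is the predictor that follows the forward one on $Q_1\cup\dots\cup Q_t$ and the backward one elsewhere. All sweeps share the same samples, so at most $7N$ samples are used in total. Below, $\hat B$, $\hat\beta$ and $\hat G$ are the empirical versions of $B$, $\beta$ and $G$.

\begin{algorithm}[ht]
\caption{\textsf{SweepAndSplice}$(\theta,\delta,\cW_1,\cW_2,\gamma)$}\label{alg:main}
\begin{algorithmic}[1]
\STATE On $N$ samples, compute $\hat B(w,\gamma)$ for all $w$. If $\hat\beta(\gamma)\le3\theta/4$, \textbf{return} $\gamma$.
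\STATE Pick $w\in\cV_1\cup\cV_2$ with $\hat B(w,\gamma)>3\theta/4$. Set $\gamma_1(x)=\proj_{[0,1]^d}\big(\gamma(x)+\frac\theta4w(\gamma(x),x)\big)$.
\STATE Draw the cells, $S$ and $S'$ from fresh data. Set $\gamma_2(x)=\proj_{K_i}\gamma_1(x)$ for $x\in Q_i$.
\STATE For each $\ell=0,\dots,J$, run \textsf{Sweep}$(\Lambda_\ell)$ a total of $\lceil L\rceil$ times with independent seeds, forward if $\ell$ is even and backward if $\ell$ is odd.
\STATE List all pairs $(f,\Lambda_\ell)$ with $\ell<J$ and $f$ a splice of a run at scale $\Lambda_\ell$ and a run at scale $\Lambda_{\ell+1}$.
\STATE On $N$ fresh samples, accept $(f,\Lambda)$ if $\hat\beta(f)\le3\theta/4$ and $\hat G(f)-4\Lambda\kappa\ge-\theta^2/16$.
\STATE \textbf{return} any accepted $f$, or $\gamma$ if there is none.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsf{Sweep}$(\Lambda)$}\label{alg:sweep}
\begin{algorithmic}[1]
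\STATE For $j=1,2$, let $q_1^j$ be the uniform distribution on $\cV_j$.
\FOR{$i=1,\dots,T$}
\STATE For $j=1,2$ and $p\in K_i$, define a distribution on $\cV_j$ by $\tilde q^j_{i,w}(p)\propto q^j_{i,w}\exp(2\eta_jh_{i,w}(p))$.
\STATE Define $u_i(p,x)=\sum_{j=1}^2\sum_{w\in\cV_j}\tilde q^j_{i,w}(p)\,w(p,x)$ and $F_i(p,x)=u_i(p,x)-(p-\gamma_2(x))/\Lambda$.
\STATE For $x\in Q_i$, define $p^1(x)=\gamma_2(x)$ and $p^{s+1}(x)=\proj_{K_i}\big(p^s(x)+\kappa F_i(p^s(x),x)\big)$.
\STATE Draw a seed $s_i$ uniformly from $\{1,\dots,R\}$. Set $f(x)=p^{s_i}(x)$ for $x\in Q_i$.
\STATE Compute $g_{i,w}=\sum_{(x,y)\in S_i'}\ip{w(f(x),x)}{y-f(x)}$, and set $q^j_{i+1,w}\propto q^j_{i,w}\exp(\eta_jg_{i,w})$.
\ENDFOR
\STATE \textbf{return} $f$.
\end{algorithmic}
\end{algorithm}

The functions in Algorithm~\ref{alg:sweep} are evaluated only on demand. We store the cells, the hint sample, the distributions $q_i^j$ and the seeds. To compute $f(x)$, we locate the cell of $x$ and take fewer than $R$ gradient steps. The list in Algorithm~\ref{alg:main} has at most $J\lceil L\rceil^2(T+1)$ entries. This gives the running time in Theorem~\ref{thm:general}.

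\subsection{Analysis of Algorithm~\ref{alg:main}}

Until the final proof we regard $\gamma_1$ as fixed. We start with the properties of the data that all sweeps share. Let $\zeta_i=|N_i'-N_i|$ for point cells, and $\zeta_i=N_i'$ for gap cells.

\begin{lemma}[Regular data]\label{lem:data}
Let $\cE$ be the event that:
\begin{itemize}
\item[(a)] $|S|,|S'|\le2N$;
\item[(b)] $\mu(x)\in K_i$ for all $i$ and all $x\in Q_i$;
\item[(c)] $\sum_i(P_i\omega_i)^2\le8\kappa^2$;
\item[(d)] $\sum_iH(4\kappa\zeta_i)\le97L$.
\end{itemize}
Then $\Prob(\cE)\ge1-O(dN)e^{-L}$.
\end{lemma}

\begin{proof}
Part (a) fails with probability at most $2e^{-N/3}$. For (b), condition on all contexts. By Hoeffding's inequality, each coordinate of each point cell fails with probability at most $2e^{-2L}$.

Next we compare the gap cells with uniform spacings. Let $x_1,\dots,x_N$ be the contexts that define the cells, and let $V_1,\dots,V_N$ be independent and uniform on $[0,1]$. Put $U_a=P(\{x:x\prec x_a\})+V_aP(\{x_a\})$. This is the conditional probability that an independent copy of $(x_a,V_a)$ is lexicographically smaller. Ties have probability zero, so $\E U_a^s=1/(s+1)$ for all integers $s\ge0$. Hence the $U_a$ are independent uniforms. Let $\Delta_0,\dots,\Delta_N$ be the lengths of the intervals into which they cut $[0,1]$. A gap cell preceded by exactly $a$ of the $N$ contexts has mass at most $\Delta_a$, and different gap cells have different values of $a$.

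For (c), it suffices to show that $NP_i\omega_i^2\le8L$ for every $i$. For gap cells, use $\Prob(\Delta_a>8L/N)\le e^{-8L}$. For a point cell the claim is trivial unless $NP_i>8L$. In that case $N_i\ge NP_i/2$ except with probability $e^{-NP_i/8}\le e^{-L}$, and then $\omega_i^2\le4L/N_i\le8L/(NP_i)$.

For (d), put $\lambda=4\kappa\le1/4$. Given the cells, the $\zeta_i$ are independent. A point cell has
\[
\E[\cosh(\lambda\zeta_i)\mid\text{cells}]=e^{2NP_i(\cosh\lambda-1)}\le e^{2\lambda^2NP_i}.
\]
For a gap cell this expectation equals $\chi(NP_i)$, where $\chi(\nu)=\frac12\big(e^{\nu(e^\lambda-1)}+e^{\nu(e^{-\lambda}-1)}\big)$. On $[0,\infty)$, the function $\chi$ is log-convex, increasing and at least $1$. Let $\Gamma$ be an independent Gamma$(N+1,1)$ variable, so that $\Gamma\Delta_0,\dots,\Gamma\Delta_N$ are independent standard exponentials. The map $s\mapsto\prod_a\chi(s\Delta_a)$ is convex and increasing, and $\E\Gamma\ge N$. Jensen's inequality therefore gives
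\[
\E\prod_{\text{gap cells}}\chi(NP_i)\le\E\prod_{a=0}^N\chi(\Gamma\Delta_a)
=\Big(\frac{2-\cosh\lambda}{5-4\cosh\lambda}\Big)^{N+1}\le e^{2\lambda^2(N+1)}.
\]
Altogether $\E\prod_i\cosh(\lambda\zeta_i)\le e^{6\lambda^2N}=e^{96L}$. Markov's inequality finishes the proof.
\end{proof}

We now study one sweep, numbering the cells in the order in which it visits them. The vectors $h_i(f(x))$ and $\tilde q_i^j(f(x))$ are the same for all $x\in Q_i$, because either $Q_i$ is a single point or $h_i=0$. We call them $h_i$ and $\tilde q_i^j$. The next lemma bounds the regret even though a single $g_{i,w}$ can be of order $N$.

\begin{lemma}[Regret]\label{lem:regret}
Fix one sweep. Outside an event of probability $2e^{-L}$, the event $\cE$ implies that for $j=1,2$ and all $t\le T$,
\[
\max_{w\in\cV_j}\sum_{i\le t}g_{i,w}\le\sum_{i\le t}\ip{\tilde q_i^j}{g_i}+75\kappa N.
\]
\end{lemma}

\begin{proof}
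For a point cell $Q_i=\{x\}$, let
\[
\Xi_i=\sum_{(x,y)\in S_i'}(y-\mu(x))-\sum_{(x,y)\in S_i}(y-\mu(x)),\qquad a_{i,w}=\ip{w(f(x),x)}{\Xi_i}.
\]
For a gap cell, let $\Xi_i=0$ and $a_{i,w}=0$. Put $z_i=g_i-h_i$. In a point cell,
\[
z_{i,w}-a_{i,w}=(N_i'-N_i)\ip{w(f(x),x)}{\mu(x)-f(x)},
\]
and in a gap cell $|z_{i,w}|\le N_i'$. So $|z_{i,w}-a_{i,w}|\le\zeta_i$ in both cases.

Fix $j$ and drop it from $\eta$, $q$ and $\tilde q$. The function $\Phi_i(v)=\log\sum_wq_{i,w}e^{v_w}$ is convex, and its gradient at $2\eta h_i$ is $\tilde q_i$. Hence
\[
\Phi_i(\eta g_i)\le\tfrac12\Phi_i(2\eta h_i)+\tfrac12\Phi_i(2\eta z_i),\qquad
\Phi_i(-2\eta z_i)\ge\Phi_i(2\eta h_i)-2\eta\ip{\tilde q_i}{g_i}.
\]
Combining the two inequalities,
\begin{align*}
\Phi_i(\eta g_i)-\eta\ip{\tilde q_i}{g_i}
&\le\tfrac12\Phi_i(2\eta z_i)+\tfrac12\Phi_i(-2\eta z_i)
\le\log\sum_wq_{i,w}\cosh(2\eta z_{i,w})\\
&\le\tfrac12H(4\eta\zeta_i)+\tfrac12\log\sum_wq_{i,w}\cosh(4\eta a_{i,w}).
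\end{align*}
The second step is the AM--GM inequality. The third uses $\cosh(2\eta z_{i,w})^2\le\cosh(4\eta\zeta_i)\cosh(4\eta a_{i,w})$, which follows from the convexity of $H$, and then the concavity of the square root.

By the update rule, $\sum_{i\le t}\Phi_i(\eta g_i)=\log\big(|\cV_j|^{-1}\sum_w\exp(\eta\sum_{i\le t}g_{i,w})\big)$. So, for every $t$, the difference $\max_w\sum_{i\le t}g_{i,w}-\sum_{i\le t}\ip{\tilde q_i}{g_i}$ is at most
\begin{equation}\label{eq:regret}
\frac{\log(2|\cW_j|)}\eta+\frac1{2\eta}\sum_{i=1}^TH(4\eta\zeta_i)+\frac1{2\eta}\sum_{i=1}^T\log\sum_wq_{i,w}\cosh(4\eta a_{i,w}).
\end{equation}
The first term is at most $L/\kappa=\kappa N$ for both values of $j$. Since $\eta\le\kappa$, the second is at most $49\kappa N$ on $\cE$. It remains to bound the third by $25\kappa N$.

Condition on the cells, the seeds and the contexts of $S$ and $S'$, and assume (a). Then $\sum_i(N_i+N_i')\le4N$, and the labels are independent.

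\emph{Case $j=1$.} The distribution $q_i$ depends only on labels in earlier cells. The weights are static, so $a_{i,w}$ depends only on labels in $Q_i$ and is centered. By (F1), the expectation of $\sum_wq_{i,w}\cosh(4\kappa a_{i,w})$ given the earlier labels is at most $e^{2\kappa^2(N_i+N_i')}$. The product over $i$ thus has expectation at most $e^{8L}$. Except with probability $e^{-L}$, the third term of \eqref{eq:regret} is at most $9L/(2\kappa)\le25\kappa N$.

\emph{Case $j=2$.} Here we use $|a_{i,w}|\le\|\Xi_i\|_\infty$. Write $\|\Xi_i\|_\infty=b_i+\xi_i$, where $b_i$ is its mean under the present conditioning. By (F1), $\sum_ib_i^2\le2N\log(2d)$ and $\E\prod_i\cosh(8\kappa\xi_i)\le e^{32L}$. So $\sum_iH(8\kappa\xi_i)\le33L$ except with probability $e^{-L}$. By the properties of $H$, the third term of \eqref{eq:regret} is then at most
\[
\frac1{4\eta_2}\sum_i\big(H(8\eta_2b_i)+H(8\eta_2\xi_i)\big)
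\le8\eta_2\sum_ib_i^2+\frac1{4\kappa}\sum_iH(8\kappa\xi_i)\le16\kappa N+9\kappa N.\qedhere
\]
\end{proof}

Call a sweep at scale $\Lambda$ \emph{good} if its output $f$ satisfies
\begin{equation}\label{eq:good}
G_A(f)\ge\Lambda\big(\beta_A(f)-200\kappa\big)
\end{equation}
whenever $A$ is the union of the first $t$ cells that it visits, for $0\le t\le T$. By \eqref{eq:mse}, a good sweep that leaves a large bias must have reduced the MSE.

\begin{lemma}[Trade-off]\label{lem:good}
Every sweep at scale $\Lambda$ satisfies $\|f(x)-\gamma_2(x)\|_1\le2\Lambda$ for all $x$. Outside an event of probability $O(JL|\cW|)e^{-L/2}$, the event $\cE$ implies that each scale has a good run.
\end{lemma}

\begin{proof}
\emph{The inner loop.} Fix $x\in Q_i$ and suppress it. We have $\|u_i\|_1\le2$. Clipping to a box that contains $\gamma_2$ does not increase the $\ell_1$-distance to $\gamma_2$, so
\[
\|p^{s+1}-\gamma_2\|_1\le(1-\kappa/\Lambda)\|p^s-\gamma_2\|_1+2\kappa.
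\]
By induction $\|p^s-\gamma_2\|_1\le2\Lambda$, which is the first claim. It also gives $\|F_i(p^s)\|_2\le\|F_i(p^s)\|_1\le4$. For any $v\in K_i$,
\[
\|p^{s+1}-v\|_2^2\le\|p^s-v\|_2^2-2\kappa\ip{F_i(p^s)}{v-p^s}+16\kappa^2.
\]
Summing over $s$, we get
\begin{equation}\label{eq:evi}
\frac1R\sum_{s=1}^R\ip{F_i(p^s)}{v-p^s}\le\frac d{2\kappa R}+8\kappa\le9\kappa.
\end{equation}

\emph{The seeds.} Fix cells and samples in $\cE$, and let
\[
D_i=\int_{Q_i}\ip{F_i(f(x),x)}{\mu(x)-f(x)}\,dP(x).
\]
By (b), $|D_i|\le4P_i\omega_i$. The iterates on $Q_i$ are determined by the earlier seeds. So \eqref{eq:evi} with $v=\mu(x)$ gives $\E[D_i\mid s_1,\dots,s_{i-1}]\le9\kappa P_i$. The martingale obtained by centering the $D_i$ has final variance at most $16\sum_i(P_i\omega_i)^2\le128\kappa^2$, by (c). By (F3), it stays below $16\kappa$ with probability at least $1/2$. In that case
\begin{equation}\label{eq:seeds}
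\sum_{i\le t}D_i\le25\kappa\qquad\text{for all }t.
\end{equation}
The runs have independent seeds. At each scale, some run therefore satisfies \eqref{eq:seeds}, except with probability $2^{-L}$.

\emph{From the feedback to the population.} Now fix one run, and condition only on the cells, its seeds and $S$. The function $u_i$ and the restriction of $f$ to $Q_i$ are determined by $S_1',\dots,S_{i-1}'$. Let $\varphi_i(x,y)$, for $x\in Q_i$, be any function so determined, with $|\varphi_i|\le2$. Set
\[
Z_t=\sum_{i\le t}\Big(\sum_{(x,y)\in S_i'}\varphi_i(x,y)-N\,\E_\cD[\one_{Q_i}\varphi_i]\Big).
\]
By (F2) and the inequality $e^v-1\le v+v^2$ for $|v|\le1$, both processes $\exp(\pm\kappa Z_t-4\kappa^2N\sum_{i\le t}P_i)$ are supermartingales. By (F3), $\max_t|Z_t|\le5L/\kappa=5\kappa N$ except with probability $2e^{-L}$. We apply this to $\varphi_i=\ip{w(f(x),x)}{y-f(x)}$ for each $w\in\cW$, and to $\psi_i=\ip{u_i(f(x),x)}{y-f(x)}$.

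\emph{Conclusion.} By a union bound, these estimates and Lemma~\ref{lem:regret} hold for all runs. Take a run that satisfies \eqref{eq:seeds}, and let $A=Q_1\cup\dots\cup Q_t$. Both maxima in Lemma~\ref{lem:regret} are nonnegative, since $\cV_j=-\cV_j$. Adding the two bounds gives
\[
\max_{w\in\cW}\Big|\sum_{i\le t}g_{i,w}\Big|\le\sum_{i\le t}\sum_{(x,y)\in S_i'}\psi_i(x,y)+150\kappa N.
\]
We pass to the population on both sides and use the definition of $F_i$:
\[
\beta_A(f)\le\sum_{i\le t}\E_\cD[\one_{Q_i}\psi_i]+160\kappa
=\frac{G_A(f)}\Lambda+\sum_{i\le t}D_i+160\kappa\le\frac{G_A(f)}\Lambda+185\kappa.\qedhere
\]
\end{proof}

At a large scale, \eqref{eq:good} forces a small bias but allows the MSE to grow. At a small scale, it protects the MSE but allows a large bias. Splicing finds a predictor with both guarantees.

\begin{lemma}[Splicing]\label{lem:splice}
Suppose that $\cE$ holds and that each scale has a good run. Then the list in Algorithm~\ref{alg:main} contains a pair $(f,\Lambda)$ with $\beta(f)\le\theta/2$ and $G(f)-8\Lambda\kappa\ge-\theta^2/16$.
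\end{lemma}

\begin{proof}
Let $f_0,\dots,f_J$ be outputs of good runs, one per scale. A splice $f$ of $f_\ell$ and $f_{\ell+1}$ follows $f_\ell$ on some set $A$ and $f_{\ell+1}$ on its complement $A'$. The two sweeps run in opposite directions, so \eqref{eq:good} applies to both parts. Since $\beta\le\beta_A+\beta_{A'}$,
\begin{equation}\label{eq:splice}
G(f)\ge\Lambda_\ell\big(\beta_A(f)-200\kappa\big)+2\Lambda_\ell\big(\beta_{A'}(f)-200\kappa\big)\ge\Lambda_\ell\big(\beta(f)-600\kappa\big).
\end{equation}

Moving the cut one cell at a time turns $f_\ell$ into $f_{\ell+1}$. Doing so for $\ell=0,\dots,J-1$ gives a path of listed pairs from $(f_0,\kappa)$ to $(f_J,\Lambda_{J-1})$. Every predictor $f$ on the path maps $Q_i$ into $K_i$. By (b) and (c), $|B_{Q_i}(w,f)|\le P_i\omega_i\le3\kappa$. Hence $\beta$ changes by at most $6\kappa$ at each step.

At the end of the path, $G(f_J)\le d$ and $\Lambda_J\ge d/\kappa$, so \eqref{eq:good} gives $\beta(f_J)\le201\kappa\le\theta/2$. Let $(f,\Lambda)$ be the first pair on the path with $\beta(f)\le\theta/2$. If it is the initial pair, then $\Lambda=\kappa$, and \eqref{eq:splice} gives $G(f)-8\Lambda\kappa\ge-608\kappa^2\ge-\theta^2/16$. Otherwise $\beta(f)\ge\theta/2-6\kappa\ge994\kappa$, and \eqref{eq:splice} gives $G(f)-8\Lambda\kappa\ge0$.
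\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Hoeffding's inequality, each estimate $\hat B$ in lines 1 and 6 is within $\kappa$ of its mean, except with probability $2e^{-L/2}$. A listed pair $(f,\Lambda)$ has $\|f(x)-\gamma_2(x)\|_1\le4\Lambda$ by Lemma~\ref{lem:good}. So $|\hat G(f)-G(f)|\le4\Lambda\kappa$ with the same probability. Together with Lemmas~\ref{lem:data} and~\ref{lem:good}, the total failure probability is $\mathrm{poly}(d,|\cW|,1/\theta,L)\,e^{-L/2}$. This is at most $\delta$ when $C_0$ is large enough. Assume from now on that nothing fails.

If the algorithm returns in line 1, then $\beta(\gamma)\le3\theta/4+\kappa\le\theta$, and the MSE claim is trivial. Otherwise, the weight chosen in line 2 has $B(w,\gamma)\ge\theta/2$. Therefore
\[
\mse(\gamma_1)\le\mse(\gamma)-\frac{\theta^2}4+\frac{\theta^2}{16}\le\mse(\gamma)-\|\gamma_1-\gamma\|^2-\frac{\theta^2}8,
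\]
where we used $\|\gamma_1-\gamma\|^2\le\theta^2/16$. Next, $\gamma_2(x)$ is the projection of $\gamma_1(x)$ onto a convex set that contains $\mu(x)$, so
\[
\mse(\gamma_2)\le\mse(\gamma_1)-\|\gamma_2-\gamma_1\|^2.
\]
The pair from Lemma~\ref{lem:splice} is accepted in line 6. Conversely, any accepted $\hgamma$ has $\beta(\hgamma)\le\theta$ and $G(\hgamma)\ge-\theta^2/16$. By \eqref{eq:mse},
\[
\mse(\hgamma)\le\mse(\gamma_2)-\|\hgamma-\gamma_2\|^2+\frac{\theta^2}8.
\]
Add the last three displays. By the Cauchy--Schwarz inequality, the three squared distances sum to at least $\frac13\|\hgamma-\gamma\|^2$.
\end{proof}

\subsection{Lower Bound}

The lower bound applies to any learner that outputs a possibly randomized map from contexts to matchings. Its proof is the usual hypercube argument from agnostic learning, with perfectly correlated edges.

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $b\ge1$ be integers, $0<\eps\le k/32$, and $0<\delta\le1/16$. There are a predictor $\gamma$, a class $\cC$ of $2^b$ rules, and a family of distributions, each with $\|\gamma-\mu\|^2\le512\eps^2/k$, with the following property. Suppose that, under every distribution in the family, a learner's output has value within $\eps$ of the best rule in $\cC$ with probability at least $1-\delta$. Then the learner uses $\Omega\big(\frac{n^2}{\eps^2}\log\frac{|\cC|}\delta\big)$ samples.
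\end{theorem}

\begin{proof}
Take edge-disjoint matchings $M^+,M^-$ with $k$ edges each, by alternating along a Hamiltonian cycle ($n$ even) or path ($n$ odd). Let $\tau=8\eps/k\le1/4$. For $\sigma\in\{\pm1\}^b$, define $\cD_\sigma$ as follows. The context $x$ is uniform on $\{1,\dots,b\}$. The label is $\one_{M^+}$ with probability $\frac12+\sigma_x\tau$, and $\one_{M^-}$ otherwise.

Let $\gamma(x)=(\frac12+\frac{x\tau}b)\one_{M^+\cup M^-}$. Then $\|\gamma-\mu\|^2\le2k(2\tau)^2=512\eps^2/k$. Since $\gamma$ is injective, we can let $\cC$ contain one rule for each assignment of $M^+$ or $M^-$ to the contexts. The best rule earns $k/2+k\tau$ at every context.

At context $x$, a matching $M$ earns at most $k/2+\sigma_x\tau(|M\cap M^+|-|M\cap M^-|)$. Let $\hat\sigma_x\in\{\pm1\}$ be the sign of the mean of $|M\cap M^+|-|M\cap M^-|$ under the learner's output at $x$, with ties broken arbitrarily. The learner never beats the best rule at any context, and it loses at least $k\tau=8\eps$ wherever $\hat\sigma_x\ne\sigma_x$. So, when it succeeds, at most $b/8$ signs are wrong.

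The Kullback--Leibler divergence between the two label laws is $2\tau\log\frac{1+2\tau}{1-2\tau}\le16\tau^2$. By the Bretagnolle--Huber inequality, the two error probabilities of any test between laws at divergence $D$ sum to at least $\frac12e^{-D}$. Let $s$ be the number of samples.

First, the majority of $\hat\sigma$ distinguishes $\sigma=(1,\dots,1)$ from its negative. Hence $2\delta\ge\frac12e^{-16s\tau^2}$. Second, flipping one coordinate of $\sigma$ gives divergence at most $16s\tau^2/b$. For uniform $\sigma$, the expected fraction of wrong signs is thus at least $\frac14e^{-16s\tau^2/b}$. It is also at most $\frac18+\delta\le\frac3{16}$. Together,
\[
s\ge\frac1{16\tau^2}\max\Big\{\log\frac1{4\delta},\ b\log\frac43\Big\}.\qedhere
\]
\end{proof}

\paragraph{Discussion of the sample complexity.} Suppose that $\|\gamma-\mu\|^2\le r$ is known. Up to logarithms, the two bounds of \citet{source} are $rn^3/\eps^4$ and $\sqrt r\,n^{2.5}/\eps^3$. They exceed ours by the factors $rn/\eps^2$ and $\sqrt{rn/\eps^2}$. If $r\le\eps^2/(4k)$, then $|B(w,\gamma)|\le\sqrt{kr}\le\eps/2$ for every matching weight $w$, so $\gamma$ itself satisfies (i)--(iii). If $r\ge512\eps^2/k$, then Theorem~\ref{thm:lower} applies. Outside this constant-factor window, a bound on the initial MSE therefore either makes learning unnecessary or saves at most the logarithmic gap between Theorems~\ref{thm:main} and~\ref{thm:lower}.

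\section{Other Models}\label{sec:other}

The proof of Theorem~\ref{thm:main} works for any family of feasible subsets of $d\ge2$ elements, each of size at most $k$. It gives (i)--(iii) from $O(k^2\eps^{-2}\log\frac{d|\cC|}{\eps\delta})$ samples. The proof of Theorem~\ref{thm:lower} gives $\Omega(k^2\eps^{-2}\log\frac{|\cC|}\delta)$ whenever there are two disjoint feasible sets of size $k$. The earlier bounds quoted below are from \citet{source}.

\paragraph{Finding the best action.} Here $k=1$ and $d=m$. The bound $\tilde O(\sqrt m\,\eps^{-3}\log|\cC|)$ becomes $O(\eps^{-2}\log\frac{m|\cC|}{\eps\delta})$, so the dependence on the number of actions is only logarithmic.

\paragraph{Learning with rejection.} Let $y\in\{0,1\}$. The three actions earn $y$, $1-y$ and a constant. Take $d=1$, and let the weight of a rule be the slope $1$, $-1$ or $0$ of the action that it chooses. The bias on this weight is the rule's true value minus its predicted value, so the argument of \eqref{eq:chain} applies. The bound $\tilde O(\eps^{-3}\log|\cC|)$ becomes $O(\eps^{-2}\log\frac{2|\cC|}{\eps\delta})$. In this scalar case, the exponent $2$ for (i) and (ii) already follows from \citet{NR}.

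\paragraph{Max-weight base.} For a matroid of rank $k$ on $n$ elements, the bound $\tilde O(\sqrt n\,k^{2.5}\eps^{-3}\log|\cC|)$ becomes $O(k^2\eps^{-2}\log\frac{n|\cC|}{\eps\delta})$.

\paragraph{Approximate solvers.} The optimality of $c^\star$ is used only in the middle step of \eqref{eq:chain}. With a deterministic $\rho$-approximation algorithm, $\rho\le1$, properties (i) and (iii) are unchanged. The resulting value is at least $\rho$ times that of the best rule in $\cC$, minus $\eps$.

\section{Limitations}

The upper and lower bounds differ by an additive term $n^2\eps^{-2}\log(n/\eps)$. This term matters only when $|\cC|/\delta$ is subpolynomial in $n/\eps$, and we do not know whether it is necessary for (i)--(iii). The lower bound uses correlated edge weights, and more benign noise may allow fewer samples.

The algorithm enumerates $\cC$ both during training and when $\hgamma$ is evaluated. Its running time is stated for exact real operations, including exponentials. We have not optimized the constants or run experiments, so our results do not show that it outperforms boosting at practical sample sizes.

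\end{document}
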